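# A Separation Principle for Linear Systems with Event-triggered and Try-once-discard Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a known discrete-time linear plant can be stabilized through a given transmission protocol, with noise in every state and output. For delay-free zero-order-hold protocols that flush stale values and have a replay property, exponential input-to-state stability is achievable if and only if the plant is stabilizable and its state can be bounded in terms of the held measurements. No small-gain condition is needed. For the event-triggered try-once-discard (TOD) protocol with non-borderline thresholds, we reduce this criterion to a condition on the plant matrices, which also decides whether a finite $\ell^2$-gain is achievable. For the classical TOD protocol, stabilizability and detectability suffice. This remains true when the actuators share the network, provided that their weight is large enough. If the relative thresholds are below one and a detectable plant has no eigenvalue at one, any stabilizing state-feedback gain works together with a switching observer.

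## I. Introduction

In many networked control systems, the measurements themselves decide what is transmitted. An event trigger sends a measurement when it has moved far enough from its last released value [2], [3]. The try-once-discard (TOD) protocol gives the network to the node that has moved farthest [4], [5]. Wakaiki [1] combined the two mechanisms and observed that a transmission then also bounds the errors of the silent sensors. That paper gives linear matrix inequalities (LMIs) that certify stability and an $\ell^2$-gain for prescribed adaptive gains. It leaves open the design problem and the number of transmissions that can be saved.

Guarantees for such loops usually require the network-induced error to be small. They restrict the threshold or the transmission interval [2], [5], [6], or ask for a feasible matrix inequality [3], [7], [8]. Some restriction is unavoidable if the error is modeled as an arbitrary sector-bounded signal: quadratic stabilization of a single loop then needs a sector narrower than the reciprocal of the product of the moduli of the unstable poles [9], [10]. Exact structural conditions are known for designed periodic schedules [11] and for losses generated by an automaton [12], where the schedule does not depend on the state. For state-dependent schedulers, certainty equivalence has been studied as a question of stochastic optimality [13], [14].

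In this paper, we fix the protocol and ask whether *any* controller stabilizes the plant. We obtain four results.

1. Under Assumption 2.1 on the protocol, a stabilizing controller exists if and only if the plant is stabilizable and detectable through the protocol (Theorem 3.2). The latter condition concerns only the size of the state. It does not require the state to be reconstructible.
2. For the protocol of [1], we make this condition explicit for all thresholds outside a borderline set (Theorem 3.3). There are three regimes. In one of them, adding a sensor can make stabilization impossible.
3. Under the classical TOD protocol, every stabilizable and detectable plant can be stabilized. Sufficiently weighted actuators may share the network, so that one scalar per step serves the entire loop (Theorem 3.6).
4. For relative thresholds below one and detectable plants without an eigenvalue at one, certainty equivalence suffices. With a dead zone, the transmission rate can then be made arbitrarily small when the noise is sufficiently small (Theorem 3.7).

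The proofs rest on a counting argument. Within any time window, transmissions can carry linearly new information about the state at no more than $n$ instants, where $n$ is the order of the plant. Each such instant enlarges the closed-loop state by at most a fixed factor. Between them, the controller predicts every transmitted value up to noise, and this lets it shrink the state by as large a factor as it wishes.

Several ingredients are borrowed. Our detectability notion is a form of input/output-to-state stability [15]. Our observer is a state-estimation version of the orthogonalized projection algorithm with resetting [16]. The study of intervals without prediction error follows Morse's tunability argument [17], and Sontag [18] used finiteness arguments for noise-free regulation of nonlinear systems. Trying finitely many candidates is a device of switching adaptive control [19], [20].

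Section II introduces the system and the protocols. Section III contains the results and their proofs, Section IV gives examples, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_\infty$ for the maximum norm, and $\dagger$ for the Moore–Penrose inverse. Time intervals consist of integers. The $i$th row of $C$ is $C_i$, and $C_S$ and $y_S$ collect the rows indexed by $S$. The real spectral subspace of $A$ for the eigenvalues of modulus at least one is $\mathcal X_u$, and $\Pi$ is the spectral projection onto it. As in [1], $\alpha/0$ means $+\infty$ for $\alpha>0$ and $-\infty$ otherwise.

## II. Problem Statement

The plant is

$$x[k+1]=Ax[k]+Bu[k]+w_x[k],\qquad y[k]=Cx[k]+w_y[k],\tag{1}$$

with $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, $y[k]\in\mathbb R^N$, and noise $w=(w_x,w_y)$. The model of [1] corresponds to $w_x=0$ and $w_y$ in the range of a fixed matrix, so our sufficient conditions apply to it. Our necessary conditions use all the noise channels in (1).

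At each time $k\ge1$, the measurements in a set $S[k]\subset\{1,\dots,N\}$ are delivered without delay. The held values are

$$\tilde y_i[k]=\begin{cases}y_i[k]&\text{if } i\in S[k],\\ \tilde y_i[k-1]&\text{otherwise,}\end{cases}\tag{2}$$

and $\tilde y[0]$ is arbitrary. We put $s[k]:=\|\tilde y[k]\|_\infty$. A *controller* is any deterministic rule that computes $u[k]$ from $\tilde y[0],\dots,\tilde y[k]$ and $S[1],\dots,S[k]$.

A *protocol* specifies, for each dead-zone size $\delta\ge0$, which triples $(y,\tilde y,S)$ on finite intervals $[0,T]$ are *admissible*. Admissible triples obey (2), and they remain admissible when restricted to a subinterval and shifted to start at zero. Several schedules may be admissible for the same output, and our guarantees cover all of them.

**Event-triggered TOD protocol [1].** Fix $\Delta_{\max}>\Delta_{\min}\ge0$ and $\lambda_i>0$. For any $\delta_i\in[0,\delta]$, let

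$$E_i':=\frac{|\tilde y_i[k-1]-y_i[k]|-\delta_i}{\lambda_i|y_i[k]|}.$$

1. If $\max_iE_i'<\Delta_{\min}$, then $S[k]=\emptyset$.
2. If $\max_iE_i'\ge\Delta_{\max}$, then $S[k]=\{i:E_i'\ge\Delta_{\max}\}$.
3. In the remaining case, $S[k]$ consists of one maximizer of $E_i'$.

These rules imply

$$|\tilde y_i[k]-y_i[k]|\le\lambda_i\Delta_{\max}|y_i[k]|+\delta\qquad(k\ge1).\tag{3}$$

**Classical TOD protocol [4].** The set $S[k]$ consists of one maximizer of $|\tilde y_i[k-1]-y_i[k]|$.

**Assumption 2.1.** The protocol has the following properties.

- (P1) *Stale values are flushed.* There are $c\ge1$ and $\rho\in(0,1)$ such that, for all $\delta$ and all admissible triples,
$$s[k]\le c\Big(\rho^ks[0]+\max_{0\le j\le k}\|y[j]\|+\delta\Big).$$
- (P2) *Replay.* If $(y,\tilde y,S)$ is admissible, then so is $(\tilde y,\tilde y,S)$.
- (P3) *Well-posedness.* All initial values are admissible, and an admissible triple can be continued for every next value of $y$.

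Both protocols satisfy this assumption. Property (P1) follows from (3) for the first and from Lemma 3.5 for the second. For (P2), replacing $y$ by $\tilde y$ leaves the errors of the transmitting sensors unchanged and sets the others to zero. A negative $E_i'$ stays negative, so the same decisions remain allowed.

**Definition 2.2 (Stabilizing controller).** A controller is *stabilizing with decay rate* $\sigma\in(0,1)$ if there is $M$ such that, for all $\delta\ge0$, every admissible closed-loop trajectory satisfies

$$\|x[k]\|+\|u[k]\|+s[k]\le M\Big(\sigma^k(\|x[0]\|+s[0])+\sum_{j=0}^k\sigma^{k-j}\|w[j]\|+\delta\Big).\tag{4}$$

**Definition 2.3 ($\ell^2$-gain).** The closed loop has *$\ell^2$-gain at most* $\gamma$ if, whenever $\delta=0$, $x[0]=0$, and $\tilde y[0]=y[0]$,

$$\sum_{k=0}^T\big(\|x[k]\|^2+\|u[k]\|^2\big)\le\gamma^2\sum_{k=0}^T\|w[k]\|^2\qquad\text{for all }T.$$

Estimate (4) implies practical stability in the sense of [1]. By Young's inequality, it also implies a finite $\ell^2$-gain. In both definitions, $w_x$ at the final time may be replaced by zero, because it has not yet affected the trajectory.

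For a trajectory of (1) with an arbitrary input, define

$$d[k]:=\delta+\max\{s[j],\ \|w[j]\|,\ \|u[l]\|:\ 0\le j\le k,\ 0\le l<k\}.$$

**Definition 2.4 (Detectability through a protocol).** The plant is *detectable through the protocol* if there are $c\ge1$ and $\rho\in(0,1)$ such that, for all $\delta$, every admissible trajectory satisfies

$$\|x[k]\|\le c\big(\rho^k\|x[0]\|+d[k]\big).\tag{5}$$

This property does not depend on $B$, since $Bu$ can be absorbed into $w_x$. By iteration, it follows from the existence of $\tau\ge1$ and $c'$ such that all admissible trajectories satisfy

$$\|x[\tau]\|\le\tfrac12\|x[0]\|+c'd[\tau].\tag{6}$$

## III. Main Results

### A. Separation principle

Our controllers divide time into *epochs* of length at most $T$. At the first instant $t_0$ of an epoch, an estimate $\hat x[t_0]$ is given, and we set $\mathcal U[t_0]:=\mathbb R^n$. For $k>t_0$, let $P[k]$ be the orthogonal projection onto $A\,\mathcal U[k-1]$, and define

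$$\begin{aligned}\hat x^-[k]&:=A\hat x[k-1]+Bu[k-1],\qquad L[k]:=(C_{S[k]}P[k])^\dagger,\\ \hat x[k]&:=\hat x^-[k]+L[k]\big(y_{S[k]}[k]-C_{S[k]}\hat x^-[k]\big),\\ \mathcal U[k]&:=A\,\mathcal U[k-1]\cap\ker C_{S[k]}.\end{aligned}\tag{7}$$

There is no correction if $S[k]=\emptyset$. We call $k$ *informative* if $C_{S[k]}P[k]\ne0$. The last instant of an epoch is the first instant of the next, and the reset takes place after the update (7).

Put $V[k]:=\|x[k]\|+\|\hat x[k]\|+s[k]$. Let $\omega$ be the maximum of $\|w\|$ from $t_0$ to the current time, and let $\bar\omega:=\omega+\delta$. We distinguish two kinds of constants, neither of which depends on the trajectory or on $\delta$:

- Constants hidden in $\lesssim$ are independent of the design parameters $T,T_1,T_2,J,\varepsilon$.
- Constants hidden in $O(\cdot)$ may depend on these parameters.

**Lemma 3.1.** In each epoch, there is a sequence $e$ with $x=\hat x+e+O(\omega)$ such that:

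(a) At most $n$ instants are informative.

(b) If $k>t_0$ is not informative, then $\hat x[k]=\hat x^-[k]$, $e[k]=Ae[k-1]$, and $y_i[k]=C_i\hat x[k]+O(\omega)$ for all $i\in S[k]$.

(c) For every $k>t_0$, we have $V[k]\lesssim V[k-1]+\|u[k-1]\|+O(\omega)$.

*Proof.* Set $e[t_0]:=x[t_0]-\hat x[t_0]$ and $e[k]:=(I-L[k]C_{S[k]})Ae[k-1]$. Then $x-\hat x-e$ is the response of (7) to the noise. The gains depend only on the schedule within the epoch, so there are finitely many gain sequences. This response is therefore $O(\omega)$.

On $A\,\mathcal U[k-1]$, the map $L[k]C_{S[k]}$ equals $(C_{S[k]}P[k])^\dagger C_{S[k]}P[k]$. Hence, on that subspace, $I-L[k]C_{S[k]}$ is the orthogonal projection onto $\mathcal U[k]$. By induction, $e[k]\in\mathcal U[k]$ and $\|e[k]\|\le\|Ae[k-1]\|$.

The dimension of $\mathcal U$ never increases and drops at each informative instant, which proves (a). At the other instants, $L[k]=0$ and $C_{S[k]}e[k]=0$, which proves (b). Finally, (c) follows from (1), (2), the bound on $\|e[k]\|$, and $\hat x=x-e+O(\omega)$. ∎

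**Theorem 3.2.** Under Assumption 2.1, a stabilizing controller exists if and only if $(A,B)$ is stabilizable and the plant is detectable through the protocol. The "if" part needs only (P1).

*Proof.* **1. Necessity.** Let a controller satisfy (4). Stabilizability follows from (P3) with $w=0$ and $\delta=0$.

Choose $\tau\ge1$ with $M\sigma^\tau\le1/2$. Take an admissible trajectory on $[0,\tau]$ with an arbitrary input $u$, and let $v$ be the response of the controller to its data $(\tilde y,S)$. By (P2), the choice

$$x=0,\qquad w_y=\tilde y,\qquad w_x=-Bv\tag{8}$$

is an admissible closed-loop trajectory with these data. Applying (4) to it bounds $\|v[k]\|$ by a constant times $d[\tau]+\sum_{j<k}\|v[j]\|$. By induction, $\|v[k]\|$ is at most a constant times $d[\tau]$ for $k\le\tau$.

The original trajectory also becomes a closed-loop trajectory once we replace $u$ by $v$ and $w_x$ by $w_x+B(u-v)$. Applying (4) to it gives (6).

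**2. The controller.** Take a bounded sequence of gains $K[k]$ for which $A+BK[k]$ is uniformly exponentially stable. A constant gain will do; the extra freedom is used in Theorem 3.6. Enlarge $c$ and $\rho$ so that they serve in both (P1) and (5), and so that every product of $l$ consecutive matrices $A+BK[k]$ has norm at most $c\rho^l$.

Let $\mathcal X_b$ be spanned by the real and imaginary parts of the eigenvectors of $A$ whose eigenvalues have modulus one. Then $\|A^k\xi\|\lesssim\|\xi\|$ for $\xi\in\mathcal X_b$ and $k\ge0$.

The design parameters are $\varepsilon\in(0,1)$, vectors $\xi_1,\dots,\xi_J\in\mathcal X_b$, and integers $T_2\ge1$ and $T_1\ge3JT_2$. Each epoch starts with $\hat x=0$ and consists of *attempts*. An attempt that starts at time $t$ sets

$$\mu:=\|\hat x[t]\|+s[t],\qquad t':=t+T_1,\qquad a_j:=t'+3(j-1)T_2,\qquad r_j[k]:=\mu A^{k-t'}\xi_j.$$

Its $j$th *trial*, $1\le j\le J$, is the interval $[a_j,a_{j+1}]$. The input is

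$$u[k]=\begin{cases}K[k](\hat x[k]+r_j[k])&\text{if }a_j\le k<a_{j+1},\ 1\le j\le J,\\ K[k]\hat x[k]&\text{otherwise.}\end{cases}$$

The attempt stops at the first $k>t$ at which one of the following holds, tested in this order.

- (S1) The instant $k$ is informative. A new attempt starts at $k$ in the same epoch.
- (S2) A trial ends at $k$, and $s\le\varepsilon\mu$ on $[k-T_2,k]$. The epoch ends.
- (S3) We have $k=t+2T_1$. The epoch ends.

An epoch contains at most $n+1$ attempts, so its length is at most $T:=2(n+1)T_1$.

**3. Choice of the parameters.** Consider an attempt up to, but excluding, its first informative instant after $t$. Every held value was either held at time $t$ or is described by Lemma 3.1(b). For $k\le t'$, we therefore have $\|\hat x[k]\|\lesssim\mu$ and $s[k]\lesssim\mu+O(\omega)$. Estimate (5) on $[t,t']$ yields

$$\|e[t']\|\le c_1\mu+c\rho^{T_1}V[t]+O(\bar\omega),\tag{9}$$

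where $c_1$ is independent of all design parameters.

Let $\xi_1,\dots,\xi_J$ be an $\varepsilon^2$-net in the ball of radius $c_1$ of $\mathcal X_b$. Then $\|r_j[k]\|\lesssim\mu$, and the same reasoning applies beyond $t'$:

$$\begin{aligned}\|\hat x[k]\|+\|u[k]\|&\lesssim\mu,\qquad s[k]\lesssim\mu+O(\omega),\\ \|x[k]\|+\|e[k]\|&\lesssim\mu+\rho^{k-t}V[t]+O(\bar\omega).\end{aligned}\tag{10}$$

Choose $T_2$ with $\rho^{T_2}\le\varepsilon^2$, and put $\eta:=\varepsilon^2/\max_{0\le l\le3JT_2}\|A^l\|$. Then choose $T_1\ge3JT_2$ so large that every solution of $f[k+1]=Af[k]$ on $[-T_1,T_1]$ satisfies

$$\operatorname{dist}(f[0],\mathcal X_b)\le\eta\max_{|k|\le T_1}\|f[k]\|.\tag{11}$$

Such a $T_1$ exists. Otherwise, normalization and a diagonal subsequence would give a bounded solution on $\mathbb Z$ with $f[0]\notin\mathcal X_b$, which the Jordan form excludes. Only $\varepsilon$ remains to be fixed.

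**4. Contraction over an epoch.** Note that $\mu\le V[t]$. If an attempt stops at $k$ by (S1), then (10) and Lemma 3.1(c) give

$$V[k]\le c_2V[t]+O(\bar\omega).\tag{12}$$

We claim that if it stops by (S2) or (S3), then

$$\|x[k]\|+s[k]\le c_3\varepsilon V[t]+O(\bar\omega).\tag{13}$$

Here $c_2\ge1$ and $c_3$ are independent of the design parameters.

During the $j$th trial, $\check x:=\hat x+r_j$ obeys $\check x[k+1]=(A+BK[k])\check x[k]$. Hence

$$\|\check x[k]\|\lesssim\varepsilon^2\mu\qquad\text{on }[a_j+T_2,a_{j+1}].\tag{14}$$

In case (S2), the input on $[k-T_2,k)$ is thus $\lesssim\varepsilon^2\mu$, and $s\le\varepsilon\mu$ on $[k-T_2,k]$. Applying (5) on this interval, with (10) for its initial state, proves (13).

In case (S3), every trial has failed the test in (S2), and $e$ is a free motion on $[t'-T_1,t'+T_1]$. By (10), its norm there is $\lesssim V[t]+O(\bar\omega)$. Let $\xi$ be the orthogonal projection of $e[t']$ onto $\mathcal X_b$. By (9) and the choice of the net, some $j$ satisfies

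$$\|\xi-\mu\xi_j\|\lesssim\varepsilon^2V[t]+O(\bar\omega).$$

Write $e[k]-r_j[k]=A^{k-t'}(e[t']-\xi)+A^{k-t'}(\xi-\mu\xi_j)$. By (11), this difference is $\lesssim\varepsilon^2V[t]+O(\bar\omega)$ throughout the $j$th trial.

Since $x=\check x+(e-r_j)+O(\omega)$, estimate (14) gives the same bound for $x$ and $y$ on $[a_j+T_2,a_{j+1}]$. Property (P1), applied from time $a_j+T_2$, then gives it for $s$ on $[a_j+2T_2,a_{j+1}]$. The trial failed, so $s$ exceeds $\varepsilon\mu$ somewhere in that interval. Therefore

$$\mu\lesssim\varepsilon V[t]+O(\bar\omega).$$

Substituting this into (10) at $k=t+2T_1$ proves (13).

Now fix $\varepsilon$ with $c_3c_2^n\varepsilon\le1/2$, and put $X:=\|x\|+s$. An epoch $[t_0,t_1]$ starts with $V[t_0]=X[t_0]$ and contains at most $n$ stops of type (S1). Hence

$$X[t_1]\le\tfrac12X[t_0]+O(\bar\omega).$$

Inside the epoch, (10) and (12) give $V+\|u\|\lesssim X[t_0]+O(\bar\omega)$. Since epochs have length at most $T$, iteration proves (4) with $\sigma=2^{-1/T}$. ∎

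### B. Event-triggered TOD protocol

Define $\lambda_*:=\min_i\lambda_i$ and $\mathcal F:=\{i:\lambda_i\Delta_{\max}<1\}$.

**Theorem 3.3.** Consider the event-triggered TOD protocol with $\lambda_*\Delta_{\min}\ne1$ and $\lambda_i\Delta_{\max}\ne1$ for all $i$. The following statements are equivalent.

(i) A stabilizing controller exists.

(ii) A controller with finite $\ell^2$-gain exists.

(iii) The pair $(A,B)$ is stabilizable, and the applicable condition below holds.

| Thresholds | Condition |
|---|---|
| $\lambda_*\Delta_{\max}<1$ | $(C_{\mathcal F},A)$ is detectable. |
| $\lambda_*\Delta_{\min}<1<\lambda_*\Delta_{\max}$ | For every nonzero $\xi\in\mathcal X_u$, some $CA^k\xi$ with $k\ge0$ has no zero entry. |
| $1<\lambda_*\Delta_{\min}$ | $A$ is Schur stable. |

*Proof.* For $\xi\in\mathcal X_u$, put $\mathcal Z_k:=\{i:C_iA^k\xi=0\}$. Call $\xi$ *concealed* if, for every $k\ge0$, the set $\mathcal Z_k$ contains $\mathcal F$ and, unless $\lambda_*\Delta_{\min}>1$, is nonempty. In each row of the table, the condition says that only $\xi=0$ is concealed. We already know that (i) implies (ii).

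**1. (iii) implies (i).** We claim that there are $\tau_0$ and $c'$ such that every admissible trajectory satisfies

$$\|\Pi x[0]\|\le c'\big(\|(I-\Pi)x[0]\|+d[\tau_0]\big).\tag{15}$$

Suppose not. The protocol is invariant under a common positive scaling of the signals and the dead zones. For each integer $\nu\ge1$, there is thus a trajectory on $[0,\nu]$ with

$$\|\Pi x[0]\|=1,\qquad\|(I-\Pi)x[0]\|+d[\nu]\le1/\nu.$$

Along a subsequence, $x[0]$ tends to a unit vector $\xi\in\mathcal X_u$. Moreover, $y[k]\to CA^k\xi$ and $\tilde y[k]\to0$ for each $k$.

Fix $k\ge1$. If $C_iA^k\xi\ne0$, then $i\notin S[k]$ for large $\nu$, and $E_i'\to1/\lambda_i$. Rule 2 gives $1/\lambda_i\le\Delta_{\max}$, so $i\notin\mathcal F$. If $C_iA^k\xi\ne0$ for all $i$, then $S[k]=\emptyset$ for large $\nu$, so $1/\lambda_*\le\Delta_{\min}$. Hence $A\xi\ne0$ is concealed, a contradiction.

The component $(I-\Pi)x$ obeys a Schur stable recursion driven by $u$ and $w$. Applying (15) from time $l$ and then using (1), we obtain

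$$\|x[l+\tau_0]\|\le c''\rho^l\|x[0]\|+c(l)\,d[l+\tau_0],$$

where $c''$ and $\rho<1$ are independent of $l$. For large $l$, this is (6). Theorem 3.2 gives (i).

**2. (ii) implies (iii).** The responses to impulses $w_x[0]$ are square summable, so $(A,B)$ is stabilizable.

Let $\xi$ be concealed. Fix a horizon $T$ and put $q:=1/(1+\Delta_{\max}\max_i\lambda_i)$. For $\zeta>0$, define data by (2) and

$$\tilde y_i[0]:=\zeta,\qquad S[k]:=\mathcal Z_{k-1},\qquad\tilde y_i[k]:=q\,\tilde y_i[k-1]\quad(i\in S[k]).$$

Let $v$ be the response of the controller to these data.

For $y=\tilde y$ and $\delta=0$, we have $E_i'\ge\Delta_{\max}$ if $i\in S[k]$ and $E_i'=0$ otherwise. Also, $S[k]$ can be empty only if $\Delta_{\min}>0$. Thus (8) is an admissible closed-loop trajectory. The gain bound and induction on $k$ give $v[k]=O(\zeta)$ on $[0,T]$.

Now add $\xi$ to $w_x[0]$, keeping the other noise values and the input $v$. For $k\ge1$, this gives

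$$x[k]=A^{k-1}\xi,\qquad y[k]=CA^{k-1}\xi+\tilde y[k].$$

For $i\in S[k]$, the output is unchanged. For $i\notin S[k]$, we have $i\notin\mathcal F$, so $E_i'\to1/\lambda_i<\Delta_{\max}$ as $\zeta\to0$. If $S[k]=\emptyset$, these limits are below $\Delta_{\min}$.

For small $\zeta$, the protocol therefore produces the same data, and this is again a closed-loop trajectory. Letting $\zeta\to0$ in its gain bound yields

$$\sum_{k=0}^{T-1}\|A^k\xi\|^2\le\gamma^2\|\xi\|^2.$$

Since $T$ is arbitrary and $\xi\in\mathcal X_u$, it follows that $\xi=0$. ∎

**Remark 3.4.** In the middle regime, arbitrarily small noise on an idle sensor can occupy the network. Take $A=\operatorname{diag}(2,3)$ and $B=I$. With the single sensor $C_1=[1\ \ 1]$, a stabilizing controller exists. After $C_2=[1\ \ 0]$ is added with the same weight, none exists.

The middle condition implies that every pair $(C_i,A)$ is detectable. The converse fails for $C=I$ and $A=\left[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right]$, where the two sensors can take turns at being idle.

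### C. Classical TOD protocol

A threshold and an arbitration give the controller two different bounds on the error, as noted in [1]. Both are covered by

$$\|\tilde y[k]-y[k]\|\le\theta\|y[k]\|+\kappa\|\tilde y[k]-\tilde y[k-1]\|+\kappa\delta,\qquad0\le\theta<1.\tag{16}$$

The classical TOD protocol satisfies (16) with $\theta=0$ and $\kappa=\sqrt N$. By (3), the event-triggered TOD protocol satisfies it if $\theta:=\max_i\lambda_i\Delta_{\max}<1$.

**Lemma 3.5.** Fix $\theta<1$, $\kappa$, and $p$. Suppose that, along every admissible triple, any $p$ consecutive instants $k\ge1$ contain a run of $n+N+1$ consecutive instants at which (16) holds. Then (P1) holds. If $(C,A)$ is detectable, the plant is also detectable through the protocol.

*Proof.* Take such a run in $[1,p]$. At one of its instants, no sensor transmits for the first time in the run. At that instant, $\|\tilde y[k]-\tilde y[k-1]\|_\infty\le2\max_{j\le k}\|y[j]\|$, so (16) gives $s[k]\lesssim\max_{j\le k}\|y[j]\|+\delta$. By (2), this bound persists at later times. Before then, $s[k]\le s[0]+\max_{j\le k}\|y[j]\|$. This proves (P1).

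On the run, (16) also gives $\|y[k]\|\lesssim d[p]$. If $k_0$ is its first instant, then $\|CA^lx[k_0]\|\lesssim d[p]$ for $0\le l<n$. Hence $x[k_0]$ is at distance $\lesssim d[p]$ from the unobservable subspace, on which $A$ is Schur stable. Since $\|x[k_0]\|\lesssim\|x[0]\|+d[p]$, estimate (6) holds for large $\tau$. ∎

We also consider a *shared network*. Here the command $u[k]$ is computed from the sensor data up to time $k-1$, with $u[0]=0$, and the plant is driven by a held command $\tilde u[k]$. At each time $k\ge1$, the $N+m$ nodes have the errors

$$|\tilde y_i[k-1]-y_i[k]|\qquad\text{and}\qquad\beta\,|\tilde u_j[k-1]-u_j[k]|,$$

where $\beta>0$ is a weight. One node with the largest error is updated. The controller receives no acknowledgments from the actuators.

**Theorem 3.6.** Let $(A,B)$ be stabilizable and $(C,A)$ detectable.

(a) A stabilizing controller exists under the classical TOD protocol.

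(b) For the shared network, there is a controller such that, for every sufficiently large $\beta$, estimate (4) holds with $\delta=0$ and with $s$ replaced by $s+\|\tilde u\|$ on both sides.

*Proof.* Part (a) follows from Lemma 3.5 and Theorem 3.2. We prove (b).

**1. A periodic pattern of commands.** For $j=1,\dots,m$ in turn, allow only $u_j$ to be nonzero for $n$ steps, and then set $u=0$ for one step. Complete the period with an *idle interval* of $(m+1)(n+m+N+2)$ steps on which $u=0$. Let $p_0$ be the period. Under this pattern, $u$ changes in at most one entry per step.

Let $\mathcal R_j$ be the reachable subspace of the $j$th input. We have $A^l\mathcal R_j=A^n\mathcal R_j$ for $l\ge n$. The states reachable from zero at the end of a period therefore form the subspace $A^n\sum_j\mathcal R_j$, which contains $\mathcal X_u$ by stabilizability. Thus the pattern allows $\Pi x$ to be canceled in one period.

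Consider the augmented plant with state $(x,u)$, input $v[k]=u[k+1]$, and output $y$. It is detectable. With $v$ restricted by the pattern, its quadratic regulator problem with identity weights has finite cost from every state. The optimal regulator gives periodic gains $K[k]$ that respect the pattern and are uniformly exponentially stabilizing.

**2. The sensor data.** During an idle interval, each actuator wins with a nonzero error at most once. At all other instants, a sensor wins or all errors vanish, so (16) holds with $\theta=0$ and $\kappa=\sqrt N$. Each idle interval thus contains $n+m+N+1$ consecutive instants at which (16) holds.

Take as protocol the set of all triples that satisfy the hypothesis of Lemma 3.5 for the augmented plant, with $p=2p_0$. It does not depend on $\beta$. Theorem 3.2, with the gains $K[k]$, gives a stabilizing controller that respects the pattern. The actuator error $g:=\tilde u-u$ enters this loop as additional process noise $Bg$.

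**3. The actuator error.** If a sensor wins at time $k$, or all errors vanish, then

$$\|g[k]\|_\infty\le\beta^{-1}\big(s[k-1]+\|y[k]\|\big).\tag{17}$$

This happens at least once in any $p$ steps. If an actuator wins, then $\|g[k]\|_\infty\le\|g[k-1]\|_\infty$. Indeed, at most one entry of the error has changed, and an entry of largest modulus is then set to zero.

Let $\sigma$ be the rate obtained in part 2, and take $\sigma_1\in(\sigma,1)$. Define $X:=\|x\|+\|u\|+s$ and

$$W[k]:=\sigma_1^k\big(X[0]+\|\tilde u[0]\|\big)+\sum_{j=0}^k\sigma_1^{k-j}\|w[j]\|.$$

Note that $W[j]\le\sigma_1^{j-k}W[k]$ for $j\le k$. Suppose that $X[j]\le M_1W[j]$ for all $j<k$. The preceding bounds give $\|g[j]\|\lesssim(1+(M_1+1)/\beta)W[j]$ for $j<k$. Inserting this into (4) and summing a geometric series in $\sigma/\sigma_1$, we obtain

$$X[k]\le c_4\big(1+(M_1+1)/\beta\big)W[k],$$

with $c_4$ independent of $k$, $M_1$, and $\beta$. The induction closes for $M_1:=2c_4$ and $\beta\ge M_1+1$. The bound on $\tilde u=u+g$ follows. ∎

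Sampling preserves stabilizability and detectability for all periods outside a discrete set. For continuous-time linear plants with these two properties, the TOD protocol therefore imposes no upper bound on a constant transmission interval, provided that the controller and $\beta$ are designed for that interval.

### D. Certainty-equivalence control

The trials in Theorem 3.2 deal with undamped motions. Under (16), they are unnecessary if $1$ is not an eigenvalue of $A$. Run (7) with $\hat x[0]=0$ and epochs of fixed length $T$, keep $\hat x$ at each reset, and apply

$$u[k]=K\hat x[k].\tag{18}$$

This is a switching linear controller with finitely many observer gains.

**Theorem 3.7.** Suppose that (16) holds at every $k\ge1$ and that $1$ is not an eigenvalue of $A$. Let $\sigma\in(0,1)$ exceed the moduli of the eigenvalues of $A+BK$ and of the unobservable eigenvalues of $(C,A)$. There is $M_0$ such that the following statements hold for every sufficiently large $T$.

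(a) The controller (18) is stabilizing with decay rate $\sigma$.

(b) Suppose that $y_i$ is sent only when $|\tilde y_i[k-1]-y_i[k]|\ge\delta>0$, and that $\sup_k\|w[k]\|/\delta$ is below a positive bound depending on $T$. Then, after a finite time, $\|x[k]\|\le M_0\delta$ and at most $M_0$ measurements are sent in each epoch of $T$ steps.

The event-triggered TOD protocol with all $\delta_i=\delta>0$ satisfies the transmission hypothesis in (b).

*Proof.* **1. Free outputs cannot stay near a nonzero constant.** We claim that there is $\tau\ge n$ such that, for all $v\in\mathbb R^N$ and all sequences $f[k]=CA^k\xi$,

$$\|v\|+\max_{0\le k\le\tau}\|f[k]\|\lesssim\max_{0\le k\le\tau}\big(\|v-f[k]\|-\theta\|f[k]\|\big).\tag{19}$$

By homogeneity and compactness, it suffices to show that a nonpositive right-hand side forces $v=0$ and $f=0$. In that case,

$$\|f[k]\|\le\frac{\|v\|}{1-\theta},\qquad v^\top f[k]\ge\frac{\|v\|^2}{2}\qquad(0\le k\le\tau).$$

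On the other hand,

$$\sum_{k=0}^{\tau-n}f[k]=C(A-I)^{-1}(A^{\tau-n+1}-I)\xi.$$

The matrix $(A-I)^{-1}$ is a polynomial in $A$ of degree less than $n$. The sum is therefore a fixed linear combination of the first $n$ and last $n$ values of $f$. Its norm is at most $c'\|v\|$, with $c'$ independent of $\tau$. Hence $(\tau-n+1)\|v\|^2\le2c'\|v\|^2$. For large $\tau$, this gives $v=0$ and then $f=0$.

**2. Intervals without informative instants.** Choose $\sigma_0\in(0,\sigma)$ that still exceeds the moduli in the statement. Let $[t,k]$ lie in one epoch, with no informative instant in $(t,k]$. Put

$$b[k]:=\sigma_0^{k-t}V[t]+\delta+O(\omega).$$

We show that

$$\|Ce[k]\|+s[k]\lesssim b[k].\tag{20}$$

Let $\tau_1:=(N+1)(\tau+1)$. For $k-t<\tau_1$, estimate (20) follows from Lemma 3.1(c).

Suppose that $k-t\ge\tau_1$. By Lemma 3.1(b), $\hat x$ evolves with the matrix $A+BK$. Hence $\hat x$ and all transmitted values are $\lesssim b[k]$ on $(k-\tau_1,k]$. Split this window into $N+1$ blocks of $\tau+1$ instants. In some block, no sensor transmits for the first time in the window.

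On that block, the increments of $\tilde y$ are $\lesssim b[k]$, so $\tilde y$ differs from a constant $v$ by $\lesssim b[k]$. Also $\|y-Ce\|\lesssim b[k]$. From (16) and (19), we get $\|v\|+\|Ce\|\lesssim b[k]$ on the block. The Cayley–Hamilton theorem carries the bound on $Ce$ forward to time $k$, and (2) does the same for $s$. This proves (20).

Choose $H$ such that $A-HC$ has spectral radius below $\sigma_0$. From $e[k+1]=(A-HC)e[k]+HCe[k]$ and (20), we conclude that $V[k]\lesssim b[k]$.

**3. Concatenation.** An epoch consists of at most $n+1$ such intervals and $n$ informative steps. By Lemma 3.1(c),

$$V[k]\le c_5\big(\sigma_0^{k-t_0}V[t_0]+\delta\big)+O(\omega)\qquad(t_0\le k\le t_0+T),$$

with $c_5$ independent of $T$. Part (a) follows whenever $c_5\sigma_0^T\le\min\{\sigma^T,1/2\}$.

If the noise is sufficiently small relative to $\delta$, the same estimate eventually gives $V\le c_6\delta$, with $c_6$ independent of $T$. By Lemma 3.1(b), there is then $k_0$, also independent of $T$, such that values transmitted more than $k_0$ steps into a noninformative interval have modulus below $\delta/2$. Each sensor can send at most one such value per interval. An epoch thus contains at most $(n+1)N(k_0+2)$ transmissions, which proves (b). ∎

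**Remark 3.8.** The eigenvalue condition cannot be dropped for (18). Take $A=B=C=1$, $\Delta_{\min}>0$, $w=0$, and $x[0]=\tilde y[0]=1$. Nothing is ever sent, and the state stays at one. The controller of Theorem 3.2 has no such restriction.

## IV. Examples

**A scalar plant.** Let $A=a>1$, $B=C=\lambda_1=1$, and $\Delta_{\min}<1$. The LMIs of [1] imply $|a+K(1\pm\Delta_{\max})|<1$ for the gain $K$ used at the upper threshold. They are therefore feasible only if $\Delta_{\max}<1/a$.

Constant gains $u=-g\tilde y$ are limited in the true dynamics as well. Let $\Delta_{\min}\ge2/(a+1)$, $w=0$, and $\delta=0$.

- If $g\le a-1$, the state starting from $x[0]=\tilde y[0]=1$ never decreases.
- If $g\ge a+1$, that state alternates in sign, is sent at every step, and never decreases in modulus.
- If $a-1<g<a+1$, then $\tilde y=(a-1)x/g$ defines nonzero equilibria. Their relative error is below $2/(a+1)$, so nothing is sent.

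With one sensor, (16) holds with $\theta=\Delta_{\min}$. Theorem 3.7 with $K=-a$ thus achieves every decay rate for every $\Delta_{\min}<1$. For $a=10$, the LMIs require thresholds below $0.1$ and constant gains require $\Delta_{\min}<2/11$, whereas the exact supremum is one.

**The batch reactor.** In the example of [1], $C=I$, $\lambda_i=1$, and $A=e^{0.01A_c}$. The eigenvalues of $A_c$ are approximately $1.991$, $0.064$, $-5.057$, and $-8.666$. The values of $\Delta_{\max}$ certified there range from $0.214$ to $0.648$. By Theorem 3.7, either regulator gain from [1], used in (18) with a suitable $T$, tolerates any given $\Delta_{\max}<1$.

The unstable eigenvectors are approximately

$$(1,\,-0.102,\,0.010,\,-0.092)^\top\qquad\text{and}\qquad(1,\,-0.471,\,-2.05,\,-2.18)^\top.$$

They have no zero entries, and the corresponding eigenvalues of $A$ are positive and distinct. For nonzero $\xi\in\mathcal X_u$, each entry of $CA^k\xi$ therefore vanishes for at most one $k$. The middle condition of Theorem 3.3 holds. Apart from the borderline values, the reactor can thus be stabilized if and only if $\Delta_{\min}<1$, however large $\Delta_{\max}$ is.

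## V. Conclusion

For linear plants and protocols satisfying Assumption 2.1, stabilization separates into stabilizability of the plant and a norm bound through the protocol. This gives exact conditions for the event-triggered TOD protocol at non-borderline thresholds. It also shows that the classical TOD protocol needs only stabilizability and detectability.

The results concern existence, and they assume a known plant and no delays. The noise gains produced by the proofs are not optimized and may be very large. The smallest achievable $\ell^2$-gain, the borderline thresholds, and shared networks with a prescribed actuator weight remain to be determined.
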